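# Minimax Error of Gaussian Process Interpolation from $k$ Observations per Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model built on a large sample seldom uses the whole sample for one prediction. Local kriging and related methods consult only $k$ observations at a time. This raises the question of how much accuracy $k$ observations can deliver when both the design and the prediction rule are chosen optimally.

We answer it for stationary Gaussian processes with $\mathbb E|\nabla f|^2\le L$. For this class Zaytsev and Burnaev showed that a cubic grid with $n$ points per unit volume has minimax error $Ln^{-2/d}/(2\pi^2)$ in every dimension $d$. We find the minimax error over all designs and all rules that read $k$ observations, up to a factor that tends to one as $k,d\to\infty$. For $\log k\ll d$ and large $n$ it is
$$\frac{1+o(1)}{4e\log k}\,L\,n^{-2/d},$$
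and one explicit integral covers every relation between $k$ and $d$.

The same formula gives the best accuracy under a bound on the Lebesgue constant, and it extends to variable fidelity data.

## 1 INTRODUCTION

Zaytsev and Burnaev [1] computed the minimax error of interpolation from an infinite rectangular grid, extending a univariate result of Golubev and Krymova [2]. They used it to divide a budget between data sources of different fidelity. Their optimal interpolation is an infinite series over the grid. Two questions remain: how much can a better design gain, and how much of the gain survives if a prediction uses only finitely many observations?

The second restriction is common in practice [3, 4]. Convergence rates for nearest neighbour Gaussian process regression are studied in [5]. The choice of a sampling lattice for a given spectrum is studied in [6, 7], and random designs are known to be optimal in order for many Sobolev problems [8]. The classical lower bounds for arbitrary designs, such as those of Landau [9] and of Micchelli and Wahba [10], involve only the density or size of the design. They give no information on the role of $k$. We know of no earlier result that determines the optimal error constant as a function of $k$.

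We prove three results.

- **A lower bound for all designs.** One isotropic Gaussian process is hard for every design of $n$ points and every rule that reads $k$ of them. The rule may be nonlinear, may choose its points sequentially, and may know the covariance function.
- **A matching construction.** A linear rule on a suitable design attains the bound over the whole class, including the constant. In high dimension, a number of observations independent of $d$ beats the grid formula of [1] by any prescribed factor.
- **The variable fidelity case.** The same constant replaces $1/(2\pi^2)$ in the minimax error of cokriging, and nested designs attain it.

Several tools come from earlier work. Estimating the Mellin transform of a radial function by harmonic measure in a strip is the method recently used for the Cohn–Elkies bound and sign uncertainty [11, 12]. Our estimate on one side of the strip is a dimension count in the spirit of [9, 10]. On the other side we combine Vybíral's version of the Schur product theorem [13] with Pick's inequality. The construction sparsifies a kernel by random sampling, as in Maurey's method [14].

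All proofs are collected in the appendices.

## 2 Minimax Error of $k$-Point Interpolation

### 2.1 Interpolation Error

Let $f$ be a centred stationary Gaussian process on $\mathbb R^d$ with covariance function $\int e^{\mathrm i\omega\cdot x}F(\omega)\,d\omega$. The class of [1], with unit weights and in angular frequencies, is
$$\mathcal F(L)=\Big\{F:\ \mathbb E|\nabla f(x)|^2=\int_{\mathbb R^d}|\omega|^2F(\omega)\,d\omega\le L\Big\}.$$

A design is a set $D\subset\mathbb R^d$ of at most $n$ points. The error of an interpolation $\tilde f$ is
$$\sigma^2(\tilde f,F)=\int_{[0,1]^d}\mathbb E\big[\tilde f(x)-f(x)\big]^2dx .$$

We call $\tilde f$ a *$k$-point interpolation* if, for each $x$, it is computed from at most $k$ of the values $f(x_j)$, $x_j\in D$. The points need not be those nearest to $x$. Each may be chosen using $x$, the values already read, and independent randomness. All rules are assumed measurable.

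The *Lebesgue constant* of a linear interpolation $\tilde f(x)=\sum_jc_j(x)f(x_j)$ is $\sup_x\sum_j|c_j(x)|$. It is the factor by which bounded errors in the data can be amplified.

### 2.2 Minimax Interpolation Error

Let $\tau>0$ be the unique solution of
$$\tfrac12\log(1+\tau^2)+\tau\operatorname{arccot}\tau=\frac{\log k}{d},$$
and put
$$A_{k,d}=\frac{e}{2\pi d}\exp\left(4\int_\tau^\infty\frac{\operatorname{arccot}t}{e^{2\pi t}-1}\,dt\right).\tag{1}$$

**Theorem 1.** *For every $\varepsilon>0$ there is $m_0$ with the following property. For all $k,d\ge m_0$ and all $n\ge1$ there is an isotropic $F\in\mathcal F(L)$ such that*
$$\sigma^2(\tilde f,F)\ge(1-\varepsilon)\,A_{k,d}\,L\,n^{-2/d}$$
*for every design of at most $n$ points and every $k$-point interpolation. The same bound holds for every linear interpolation with Lebesgue constant at most $\sqrt k$, however many points of the design it reads.*

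**Theorem 2.** *For every $\varepsilon>0$ there is $m_0$ with the following property. For all $k,d\ge m_0$ and all $n\ge n_0(k,d,\varepsilon)$ there are a design of at most $n$ points and a linear $k$-point interpolation with Lebesgue constant at most $\sqrt k$ such that, for every $L$,*
$$\sup_{F\in\mathcal F(L)}\sigma^2(\tilde f,F)\le(1+\varepsilon)\,A_{k,d}\,L\,n^{-2/d}.$$

Thus the minimax error is $(1+o(1))A_{k,d}Ln^{-2/d}$ for large $n$, with no condition linking $k$ and $d$. The design and the rule in Theorem 2 are deterministic, although we find them by a random construction. For fixed $k$ and $d$, the design lies within distance $O(n^{-1/d})$ of the cube.

**Corollary 1.** *The minimax constant $A_{k,d}$ has order $1/\min(d,\log k)$. As $k,d\to\infty$:*

1. *if $\log k=o(d)$, then $A_{k,d}\sim 1/(4e\log k)$;*
2. *$A_{k,d}\sim e/(2\pi d)$ if and only if $k^{1/d}\to\infty$.*

### 2.3 Comparison with the Grid

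For the grid with step $n^{-1/d}$, the constant in [1] is $1/(2\pi^2)$. When $\log k=o(d)$, the best $k$-point interpolation improves on it by the factor
$$(1+o(1))\,\frac{2e}{\pi^2}\log k .$$
To halve the error in this range, one must square the number of observations per prediction.

The gain saturates at $d/(\pi e)$, the value suggested by Landau's density for a ball of frequencies. By Corollary 1, even $C^d$ observations per prediction do not reach it, for any fixed $C$.

Stability obeys the same law. With a Lebesgue constant at most $\ell$, where $\ell\to\infty$ and $\log\ell=o(d)$, the minimax constant is asymptotic to $1/(8e\log\ell)$.

## 3 Minimax Error for a Variable Fidelity Model

### 3.1 Data Model

Following [1, 15], let $u=\rho f+g$. Here $\rho$ is known, and $f$ and $g$ are independent with spectral densities in $\mathcal F(L_f)$ and $\mathcal F(L_g)$. The low fidelity function $f$ is observed on a design $D_f$ of at most $n_f$ points. The high fidelity function $u$ is observed on a design $D_u$ of at most $n_u$ points, where $n_u\le n_f$.

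A prediction of $u(x)$ may read $k$ observations in total. Let $R^{n_f,n_u,k}$ be the minimax error over all such rules and all pairs of designs, nested or not.

### 3.2 Minimax Interpolation Error

**Theorem 3.** *For every $\varepsilon>0$, all sufficiently large $k$ and $d$, and all $n_f\ge n_u\ge n_0(k,d,\varepsilon)$,*
$$1-\varepsilon\le\frac{R^{n_f,n_u,k}}{A_{k,d}\big(\rho^2L_f\,n_f^{-2/d}+L_g\,n_u^{-2/d}\big)}\le1+\varepsilon .$$
*The upper bound is attained with $D_u\subset D_f$.*

Suppose one evaluation of $u$ costs as much as $c$ evaluations of $f$. For a fixed budget, the denominator is smallest at $n_f/n_u=(c\rho^2L_f/L_g)^{d/(d+2)}$, the ratio found in [1]. When this ratio is at least one, it therefore stays optimal up to a factor $1+o(1)$ in the error. At this precision, ratios that differ by a factor $e^{o(d)}$ cannot be distinguished.

## 4 Conclusions

We have determined how far the grid formula of [1] can be improved when each prediction reads $k$ observations. The answer is the constant (1). Nonlinear rules, sequential choice of the points, and an isotropy assumption do not lower it.

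The results are asymptotic in $\min(k,d)$, and we give no rate of convergence. The rule in Theorem 2 does not use the $k$ nearest points. We leave open how close to (1) nearest neighbour rules can come.

## A PROOFS FOR SUBSECTION 2.2

Unless stated otherwise, $o(1)$ refers to $\min(k,d)\to\infty$. Constants $C$ may depend on a fixed $\delta\in(0,1)$, but never on $k$, $d$, $n$, the design or the rule. We write $z=s+\mathrm iy$.

It is convenient to work on the cube $[0,T]^d$, and $\langle\cdot\rangle$ denotes the average over $x$ in this cube. Shrinking the cube to $[0,1]^d$ divides the ratio of the average error to $\int|\omega|^2F$ by $T^2$. For a linear rule put
$$\mu_x(\omega)=\sum_jc_j(x)e^{\mathrm i\omega\cdot(x_j-x)} .$$
Its average error is $\big\langle\int|1-\mu_x|^2F\big\rangle$.

### A.1 Auxiliary Lemmas

Define
$$B_p(y)=\frac12\int_0^{|y|}\operatorname{arccot}\frac tp\,dt=\frac p4\log\Big(1+\frac{y^2}{p^2}\Big)+\frac{|y|}2\operatorname{arccot}\frac{|y|}p .$$
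Since $\arctan t\le t$ for $t\ge0$,
$$0\le\frac\pi4|y|-B_p(y)\le\frac{y^2}{4p}.\tag{2}$$
Put
$$b(y)=\big(B_d(y)-\tfrac12\log k\big)_+,\qquad Q(t)=\frac{\pi}{d^2\sinh^2(\pi t/d)},\qquad I=\int_{\mathbb R}bQ,\qquad v_d=\frac{|\mathbb S^{d-1}|}{(2\pi)^d}.$$
The function $b$ is even and 1-Lipschitz. It vanishes for $|y|\le d\tau$, and $d\tau\ge\frac2\pi\log k$ by (2). Also $Q(t)\le1/(\pi t^2)$.

**Lemma 1.** *Corollary 1 holds. Moreover $A_{k,d}\sim v_d^{2/d}e^{2I}$ and $A_{\lfloor k/3\rfloor,d}\sim A_{k,d}$.*

*Proof.* Integration by parts gives
$$2I=4\int_\tau^\infty\frac{\operatorname{arccot}t}{e^{2\pi t}-1}dt=-\log(1-e^{-2\pi\tau})-4\int_\tau^\infty\frac{\arctan t}{e^{2\pi t}-1}dt .$$
Stirling's formula gives $v_d^{2/d}\sim e/(2\pi d)$, so $A_{k,d}\sim v_d^{2/d}e^{2I}$.

Binet's second formula for $\log\Gamma(1)$ says that $4\int_0^\infty\frac{\arctan t}{e^{2\pi t}-1}dt=2-\log2\pi$. Hence, as $\tau\to0$, we have $e^{2I}\sim1/(e^2\tau)$ and $\tau\sim2\log k/(\pi d)$. This proves part 1 of the corollary.

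Next, $I$ is a positive, continuous, decreasing function of $(\log k)/d$ that tends to zero at infinity. This proves part 2 and, with part 1, the order of $A_{k,d}$.

Finally, replacing $k$ by $\lfloor k/3\rfloor$ changes $b$ by $O(1)$, and only where $|t|\ge\frac2\pi\log\lfloor k/3\rfloor$. So $I$ changes by $O(1/\log k)$. ∎

Let
$$\Theta_p(z)=\frac{2^z\,\Gamma(1+z/2)\,\Gamma(p/2)}{\Gamma((p-z)/2)} .$$
We use the classical identity of tempered distributions [16, Ch. IV]
$$\frac1{|\mathbb S^{p-1}|}\int_{\mathbb R^p}|\xi|^{z-p}e^{\mathrm i\xi\cdot t}\,d\xi=\frac{\Theta_p(z)}z\,|t|^{-z},\qquad0<s<p.\tag{3}$$

**Lemma 2.** *For $s\in\{-3,1\}$, uniformly in $p\ge10$ and $y\in\mathbb R$,*
$$\log|\Theta_p(s+\mathrm iy)|=\frac s2\log p-B_p(y)+O(\log(2+|y|)).$$

*Proof.* Put $w=y/2$ and $G(x)=w\arctan(w/x)-\frac x2\log(1+w^2/x^2)$. By Stirling's formula, for $x\ge1$,
$$\log\frac{\Gamma(x)}{|\Gamma(x+\mathrm iw)|}=G(x)+O(\log(2+|y|)).$$
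We need this at $x=(p-s)/2$. Since $G'(x)=-\frac12\log(1+w^2/x^2)$, we may replace $G(x)$ by $G(p/2)=\frac\pi4|y|-B_p(y)$ within the same error. It remains to use $\Gamma(p/2)/\Gamma((p-s)/2)\asymp p^{s/2}$ and $\log|\Gamma(1+z/2)|=-\frac\pi4|y|+O(\log(2+|y|))$. ∎

Put $\beta(z)=d^{-1}\cot(\pi z/d)$. The Poisson kernel for the left side of the strip $0<s<d/2$ is
$$P_s(t)=\operatorname{Re}\beta(s+\mathrm it)=\frac1d\cdot\frac{\sin(2\pi s/d)}{\cosh(2\pi t/d)-\cos(2\pi s/d)} .$$
It satisfies $0\le P_s\le sQ$ and $\int P_s=1-2s/d$. Both theorems rest on the function
$$W(z)=\exp\Big(-\int_{\mathbb R}b(t)\big[\beta(z-\mathrm it)-\beta(-\mathrm it)-z\beta'(-\mathrm it)\big]dt\Big).$$
The bracket decays exponentially in $|t|$, and $b$ vanishes near zero. So $W$ is analytic in the strip, and $W(\bar z)=\overline{W(z)}$. Since $\beta(-\mathrm it)$ is purely imaginary and $\beta'(-\mathrm it)=Q(t)$,
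$$\log|W(z)|=sI-\int b(t)P_s(y-t)\,dt\le sI.\tag{4}$$

**Lemma 3.** *In the strip $0<s<d/2$:*

(a) *$|\log W(z)|\le C|z|^2/\log k$ whenever $|z|\le\frac1\pi\log k$;*

(b) *$\log|W(z)|\le-b(y)+C(1+s)\log(2+|z|)$ for all $z$.*

*Proof.* From $|\cos\zeta|\le\cosh\operatorname{Im}\zeta$ and $|\sin\zeta|\ge|\sinh\operatorname{Im}\zeta|$ we get $|\beta''(\zeta)|\le C|\operatorname{Im}\zeta|^{-3}$.

In case (a), we have $|t|\ge\frac2\pi\log k\ge2|z|$ on the support of $b$. There the bracket is at most $C|z|^2|t|^{-3}$ in modulus, and $b(t)\le|t|$. Integration proves (a).

For (b), put $Y=2+|z|$ and write
$$-\log|W(z)|=\int b(t)\big[P_s(y-t)-sQ(t)\big]dt .$$
For $|t|\ge2Y$,
$$|P_s(y-t)-sQ(t)|\le\int_0^s|\beta'(s'+\mathrm iy-\mathrm it)-\beta'(-\mathrm it)|\,ds'\le CsY|t|^{-3}.$$
This range therefore contributes at least $-Cs$.

On $|t|\le2Y$, the integral of $sbQ$ is at most $Cs\log Y$. The integral of $b(t)P_s(y-t)$ over the same range is at least
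$$\int_{|t|\le Y}\big(b(y)-|t|\big)P_s(t)\,dt\ge b(y)\Big(1-\frac{2s}d-\frac sY\Big)-1-s\log Y .$$
Since $b(y)\le Y$ and $b(y)/d\le C\log Y$, part (b) follows. ∎

The next lemma controls a rule through the number of its points. Its weights may be arbitrarily large.

**Lemma 4.** *Let $\psi$ be analytic, with $|\psi|\le\psi_{\max}$, on*
$$\mathcal T_p=\{t\in\mathbb C^p:\ |\operatorname{Im}t^{(l)}|<\pi/(4\sqrt p),\ l=1,\dots,p\}.$$
*Put $S(t)=\prod_l\operatorname{sech}(\sqrt p\,t^{(l)})$. For all $t_1,\dots,t_k\in\mathbb R^p$ and all real $c_1,\dots,c_k$,*
$$\Big|\sum_jc_j\psi(t_j)\Big|^2\le k\,\psi_{\max}^2\sum_{i,j}c_ic_jS(t_i-t_j)^2 .$$

*Proof.* The map $t\mapsto(\tanh(\sqrt p\,t^{(l)}))_l$ takes $\mathcal T_p$ biholomorphically onto the unit polydisc. At real points it turns the normalised Szegő kernel into $S(t-t')$. So $S_{ij}=S(t_i-t_j)$ is a correlation matrix.

Multiplication by a bounded analytic function on the Hardy space has norm at most the supremum of that function. Hence the Pick matrix $\big((\psi_{\max}^2-\psi(t_i)\overline{\psi(t_j)})S_{ij}\big)$ is positive semidefinite, and so is its entrywise product with $(S_{ij})$. With $w_j=c_j\psi(t_j)$, this gives
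$$\sum w_i\bar w_jS_{ij}^2\le\psi_{\max}^2\sum c_ic_jS_{ij}^2 .$$

It remains to apply Vybíral's inequality $|\sum w_j|^2\le k\sum w_i\bar w_jS_{ij}^2$ [13, Corollary 2]. To see it, write $S_{ij}=\phi_i\cdot\phi_j$ with unit vectors $\phi_j\in\mathbb R^k$, and apply $|\operatorname{tr}X|^2\le k\|X\|_{\mathrm{HS}}^2$ to $X=\sum w_j\phi_j\phi_j^{\mathrm T}$. ∎

### A.2 Proof of Theorem 1

Fix $\delta\in(0,1)$ and define $T$ by
$$n/T^d=v_d\,e^{d(I-\delta)}.\tag{5}$$

**The spectral density.** We combine the following isotropic probability densities on $\mathbb R^d$.

- Under $F_0$, the radius $|\omega|$ has a fixed density $\varphi\in C_c^\infty(1,e^\delta)$.
- Under $F_1$, the radius has density $e^{-r}$.
- For $10\le p\le d$, let $F_p$ be the density of $J\xi$. Here $J:\mathbb R^p\to\mathbb R^d$ is a uniformly random linear isometry, and $\xi$ is independent of $J$ with characteristic function $S^2$ from Lemma 4. Thus $\mathbb E|\xi|^2=2p^2$.

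Put
$$F^*=F_0+\delta F_1+\delta\sum_{p=10}^dp^{-4}F_p .$$
Then $\int F^*\le3$ and $\int|\omega|^2F^*\le e^{2\delta}+3\delta$.

We claim that every admissible rule has average error at least $1-o(1)$ on $[0,T]^d$ under $F^*$. After rescaling to the unit cube and normalising the second moment to $L$, the claim gives the lower bound
$$\frac{(1-o(1))L}{(e^{2\delta}+3\delta)T^2}=(1-o(1))\frac{e^{-2\delta}}{e^{2\delta}+3\delta}\,A_{k,d}\,Ln^{-2/d},$$
by (5) and Lemma 1. The theorem follows on taking $\delta$ small.

**Reduction to linear rules.** Given sequentially chosen observations of a Gaussian process, the conditional law of $f(x)$ is the same as if the points had been fixed in advance. So the error of a $k$-point rule at $x$ is at least the smallest kriging variance over subsets of $D$ of size at most $k$. We may therefore use kriging on a best subset. Its weights are real and measurable. They are bounded in $x$, because there are finitely many subsets.

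In both cases of the theorem the rule is now linear. Put $N(F)^2=\langle\int|\mu_x|^2F\rangle$. We may assume that the error is at most 1. Then $N(F^*)\le3$, so
$$N(F_1)\le C,\qquad N(F_p)\le Cp^2.\tag{6}$$

Let $a(r)$ be the mean of $\langle\mu_x(\omega)\rangle$ over the sphere $|\omega|=r$. It is real and bounded. The error is at least
$$\Big\langle\int|1-\mu_x|^2F_0\Big\rangle\ge1-2\int a(r)\varphi(r)\,dr .$$
So it suffices to prove $\int a\varphi=o(1)$. For this we estimate
$$M(z)=\int_0^\infty a(r)e^{-r^2}r^{z-1}dr,$$
which is analytic for $s>0$ and bounded on $1\le s\le1+d/2$.

**The line $s=1$.** By Cauchy–Schwarz and (6),
$$|M(1+\mathrm iy)|\le C\Big(\int a(r)^2e^{-r}dr\Big)^{1/2}\le CN(F_1)\le C.\tag{7}$$

For a second bound, let $z=1+\mathrm iy$ and $p=\min(d,\lceil y^2\rceil+10)$. By (2), $B_p(y)\ge B_d(y)-1$. Put $\gamma(t)=(4\pi)^{-p/2}e^{-t\cdot t/4}$. By (3),
$$\psi(t):=\frac1{|\mathbb S^{p-1}|}\int_{\mathbb R^p}|\xi|^{z-p}e^{-|\xi|^2}e^{\mathrm i\xi\cdot t}d\xi=\frac{\Theta_p(z)}z\int_{\mathbb R^p}|w|^{-z}\gamma(t-w)\,dw ,$$
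and both sides are entire in $t$.

On $\mathcal T_p$ we have $|\operatorname{Im}t|\le\pi/4$, so $|\gamma(t-w)|\le C\gamma(\operatorname{Re}t-w)$. The function $|\cdot|^{-1}*\gamma$ is positive definite. It is therefore largest at the origin, where it is $O(p^{-1/2})$. Lemma 2 now gives
$$\psi_{\max}\le Cp^{-1/2}|\Theta_p(z)|\le C(2+|y|)^Ce^{-B_d(y)}.$$

Since $J\xi$ is uniform on the sphere of radius $|\xi|$ for each fixed $\xi$,
$$M(z)=\mathbb E_J\Big\langle\sum_jc_j(x)\,\psi\big(J^{\mathrm T}(x_j-x)\big)\Big\rangle .$$
If at most $k$ weights are nonzero, Lemma 4 and Cauchy–Schwarz give $|M(z)|\le\sqrt k\,\psi_{\max}N(F_p)$. If the Lebesgue constant is at most $\sqrt k$, then $|M(z)|\le\sqrt k\,\psi_{\max}$ directly.

In either case, (6) and (7) yield a fixed integer $m$ such that
$$|M(1+\mathrm iy)|\le C(2+|y|)^m\min\big(1,\sqrt k\,e^{-B_d(y)}\big)=C(2+|y|)^me^{-b(y)}.\tag{8}$$

**The line $s=1+d/2$.** Put $q(\omega)=|\omega|^{z-d}e^{-|\omega|^2}/|\mathbb S^{d-1}|$. Then $M(z)=\langle\int\mu_xq\rangle$, and on this line $|q|^2\le CF_1/|\mathbb S^{d-1}|$.

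Let $(e_l)$ be an orthonormal basis of the span of the functions $e^{\mathrm i\omega\cdot x_j}$, $x_j\in D$, in $L^2(F_1)$. It has at most $n$ elements. Write $\mu_x(\omega)=e^{-\mathrm i\omega\cdot x}\sum_l\alpha_l(x)e_l(\omega)$, so that $\langle\sum_l|\alpha_l|^2\rangle=N(F_1)^2$. By Cauchy–Schwarz and Plancherel's theorem,
$$|M(z)|^2\le\frac{N(F_1)^2}{T^d}\sum_l\int_{\mathbb R^d}\Big|\int e_l\,q\,e^{-\mathrm i\omega\cdot x}d\omega\Big|^2dx=\frac{N(F_1)^2(2\pi)^d}{T^d}\sum_l\int|e_lq|^2\le\frac{Cn}{T^dv_d}.$$
By (5),
$$|M(1+d/2+\mathrm iy)|\le Ce^{d(I-\delta)/2}.\tag{9}$$

**Inside the strip.** The function $M(1+z)(2+z)^{-m}$ is analytic and bounded on $0\le s\le d/2$. So the logarithm of its modulus is at most the Poisson integral of its boundary values. By (8), (9) and (4),
$$|M(1+z)|\le C\,|2+z|^m\,e^{-\delta s}\,|W(z)|.\tag{10}$$

Let $\Psi(z)=\int\varphi(r)e^{r^2}r^{-1-z}dr$. As $\varphi$ is smooth and supported in $r\ge1$, integration by parts gives $|\Psi(z)|\le C_j(1+|z|)^{-j}$ for every $j$, uniformly in $s\ge0$. By Mellin inversion, $\varphi(r)e^{r^2}=\frac1{2\pi}\int\Psi(z)r^zdy$. Hence
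$$\Big|\int a\varphi\Big|=\frac1{2\pi}\Big|\int M(1+z)\Psi(z)\,dy\Big|\le Ce^{-\delta s}\int|2+z|^m\,|W(z)\Psi(z)|\,dy .$$
The right side does not depend on $n$, the design or the rule.

Fix $s$ and let $k,d\to\infty$. By Lemma 3, $W(z)\to1$, and $|W(z)|$ is bounded by a fixed polynomial in $|y|$. By dominated convergence, the limit of the right side is at most $Ce^{-\delta s}$, with $C$ independent of $s$. Since $s$ is arbitrary, $\int a\varphi=o(1)$. ∎

### A.3 Proof of Theorem 2

Fix $\delta\in(0,1)$. We first build a kernel from $W$, and then sample it.

**Lemma 5.** *For large $k$ and $d$ there is a real radial function $K$ on $\mathbb R^d$, with transform $\hat K(\omega)=\int K(t)e^{\mathrm i\omega\cdot t}dt$, such that*

(a) *$|1-\hat K(\omega)|\le(e^\delta+o(1))|\omega|$, uniformly in $\omega$;*

(b) *$\int|K(t)|\,(1+|t|^2/d)\,dt\le C\sqrt k\,(\log k)^{-2}$;*

(c) *$\int K(t)^2(1+|t|^2/d)\,dt\le Cv_de^{dI}$.*

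*Proof.* Put $\lambda=d/(d+10)$ and
$$V(z)=W(\lambda(z+4))/W(4\lambda).$$
This function is analytic for $-4<s<d/2+1$, and $V(0)=1$. By Lemma 3(a), $W(4\lambda)\to1$ and $V\to1$ pointwise. Since $|b'(t)|\le d/(2|t|)$, we have $b(\lambda y)\ge b(y)-5$. So Lemma 3(b) and (4) give
$$|V(z)|\le C(2+|y|)^Ce^{-b(y)}\quad(-3\le s\le1),\qquad|V(z)|\le2e^{dI/2}\quad(-3\le s\le d/2).\tag{11}$$

Fix a probability density $\varphi\in C_c^\infty(e^{-\delta},1)$ and put $\Phi(z)=\int r^z\varphi(r)\,dr$. Then $|\Phi(z)|\le C_j(1+|z|)^{-j}$ for every $j$, uniformly in $s\ge-3$. Define
$$K(t)=\frac1{|\mathbb S^{d-1}|\,|t|^d}\cdot\frac1{2\pi\mathrm i}\int_{s=1}\frac{V(z)\Phi(z)}{\Theta_d(z)}\,|t|^z\,dz .$$
It is real by conjugation symmetry.

For fixed $d$, the function $1/\Theta_d$ is analytic and grows polynomially on $-3\le s\le1$. So the line of integration may be moved to $s=-3$. On the lines $s=1$ and $s=-3$, Lemma 2 and (11) give
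$$\Big|\frac{V(z)\Phi(z)}{\Theta_d(z)}\Big|\le Cd^{-s/2}(1+|y|)^{-3}e^{B_d(y)-b(y)} .$$
The last factor is always at most $\sqrt k$. By (2), it is at most $k^{1/4}$ for $|y|\le\frac1\pi\log k$. Therefore
$$|\mathbb S^{d-1}|\,|t|^d\,|K(t)|\le C\sqrt k\,(\log k)^{-2}\min(w,w^{-3}),\qquad w=|t|/\sqrt d .$$
Integration in polar coordinates proves (b).

By (3), $\hat K(\omega)=\kappa(|\omega|)$, where
$$\kappa(r)=\frac1{2\pi\mathrm i}\int_{s=1}V(z)\Phi(z)\,r^{-z}\,\frac{dz}z .$$
With $V$ replaced by 1, this integral equals $\chi(r)=\int_r^\infty\varphi$, which satisfies $0\le1-\chi(r)\le e^\delta r$. Since $V(0)=1$, the integrand for $\kappa-\chi$ has no pole at zero. Moving its line to $s=-1$ gives
$$|\kappa(r)-\chi(r)|\le r\int\big|(V-1)\Phi\big|(-1+\mathrm iy)\,dy=o(1)\,r$$
by (11) and dominated convergence. This proves (a).

Finally, move the line to $s=d/2$ for $\kappa(r)$, and to $s=d/2-1$ for $r\kappa'(r)$. Plancherel's theorem for the Fourier and Mellin transforms gives
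$$\int K^2=v_d\int_0^\infty\kappa^2r^{d-1}dr=\frac{v_d}{2\pi}\int_{s=d/2}\Big|\frac{V\Phi}z\Big|^2dy,$$
$$\int K^2|t|^2=v_d\int_0^\infty(\kappa')^2r^{d-1}dr=\frac{v_d}{2\pi}\int_{s=d/2-1}|V\Phi|^2dy .$$
Now (c) follows from (11). ∎

**The design and the rule.** Put
$$\nu=v_de^{d(I+\delta)},\qquad h=\nu^{-1/d},\qquad\eta=(\log k)^{-2}+e^{-\delta d}.$$
By Lemma 1, $h^2\le C/A_{k,d}\le C\min(d,\log k)$. Hence
$$\eta\,(1+h^2)\to0.\tag{12}$$
Let $K_0$ be the restriction of $K$ to a ball about the origin, so large that $\int|K-K_0|(1+|t|)\,dt\le\eta$.

Take the grid $h\mathbb Z^d$ together with a Poisson process $\{x_j\}$ of intensity $\nu$. Give the Poisson points independent marks $U_j$, uniform on $[0,1]$. For a prediction at $x$, put $t_j=x_j-x$ and select $x_j$ if
$$U_j<\theta(t_j),\qquad\theta(t)=\min\big(1,\sqrt k\,|K_0(t)|/\nu\big).$$
A selected point receives the weight $c_j=K_0(t_j)/(\nu\theta(t_j))$. Sums over $j$ below run over the selected points.

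Call $x$ *good* if at most $k-1$ points are selected and $1+2\sum|c_j|\le\sqrt k$. Let $x_0=x+t_0$ be the grid point nearest to $x$, and define
$$\tilde f(x)=f(x_0)+\mathbf 1\{x\text{ is good}\}\sum_jc_j\big(f(x_j)-f(x_0)\big).$$
This is a linear $k$-point rule. Its weights sum to one, and its Lebesgue constant is at most $\sqrt k$.

**The expected error.** By Campbell's formulas, for any bounded function $\zeta$,
$$\mathbb E\sum_jc_j\zeta(t_j)=\int K_0\zeta,\qquad\operatorname{Var}\sum_jc_j\zeta(t_j)\le\int H|\zeta|^2,\qquad H=\frac{K^2}\nu+\frac{|K|}{\sqrt k}.$$
The function $H$ is radial, and $\int H(t)(1+|t|^2/d)\,dt\le C\eta$ by Lemma 5.

The expected number of selected points is at most $\sqrt k\int|K|\le C\eta k$. Also $\mathbb E\sum|c_j|\le C\eta\sqrt k$. By Markov's inequality, $x$ fails to be good with probability at most $C\eta$.

For good $x$ we have $\mu_x(\omega)-1=X_1+X_2$, where
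$$X_1=\sum_jc_j(e^{\mathrm i\omega\cdot t_j}-1),\qquad X_2=\Big(1-\sum_jc_j\Big)(e^{\mathrm i\omega\cdot t_0}-1).$$
For other $x$ we have $\mu_x(\omega)-1=e^{\mathrm i\omega\cdot t_0}-1$.

Let $T=Nh$ with $N$ an integer. Then $t_0$ is uniform on $[-h/2,h/2]^d$ when $x$ is uniform on $[0,T]^d$, so $\langle(\omega\cdot t_0)^2\rangle=h^2|\omega|^2/12$. Lemma 5(a) gives $\int K=1$. Therefore
$$|\mathbb EX_1|\le|\hat K(\omega)-1|+\eta|\omega|,\qquad\operatorname{Var}X_1\le\int H(t)(\omega\cdot t)^2dt\le C\eta|\omega|^2,$$
$$\langle\mathbb E|X_2|^2\rangle\le C\eta h^2|\omega|^2 .$$
The points $x$ that are not good also contribute at most $C\eta h^2|\omega|^2$.

Put $Z_x(\omega)=|1-\mu_x(\omega)|^2/|\omega|^2$. By Lemma 5(a), (12) and the triangle inequality in $L^2$, for large $k$ and $d$,
$$\mathbb E\langle Z_x(\omega)\rangle\le e^{2\delta}+\delta\qquad\text{for all }\omega\ne0\text{ and all }N.\tag{13}$$

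**One design for all frequencies.** Now fix $k$ and $d$, and let $N\to\infty$. The weights sum to one and have absolute sum at most $\sqrt k$. They sit at points within a fixed distance of $x$. So $Z_x(\omega)$ is bounded and Lipschitz in $(|\omega|,\omega/|\omega|)$, with deterministic constants independent of $x$. Moreover $Z_x(\omega)\le4k/|\omega|^2$. Hence there is a finite set of frequencies, independent of $N$ and of the realisation, on which $\langle Z_x(\omega)\rangle$ comes within $\delta$ of its supremum.

For each of these frequencies, the field $x\mapsto Z_x(\omega)$ is bounded and has a finite range of dependence. So the variance of $\langle Z_x(\omega)\rangle$ tends to zero. Also, the number of design points within reach of $[0,T]^d$, divided by $N^d$, tends to 2 in probability.

By (13), for every large $N$ some realisation uses at most $3N^d$ points and satisfies
$$\sup_{\omega\ne0}\langle Z_x(\omega)\rangle\le e^{2\delta}+3\delta .$$
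Take $N=\lfloor(n/3)^{1/d}\rfloor$ and rescale to the unit cube. For every $F\in\mathcal F(L)$ and all large $n$,
$$\sigma^2(\tilde f,F)\le(e^{2\delta}+3\delta)\frac{L}{N^2h^2}\le(e^{2\delta}+3\delta)\,4^{2/d}e^{2\delta}\,v_d^{2/d}e^{2I}\,Ln^{-2/d}.$$
Lemma 1 completes the proof on taking $\delta$ small. ∎

## B PROOFS FOR SECTION 3

*Proof of Theorem 3.* For the lower bound, give $f$ and $g$ the spectral densities of Theorem 1 for the sample sizes $2n_f$ and $n_u$, respectively. As in A.2, the error at $x$ is at least the smallest conditional variance of $u(x)$ given $f$ on $S_f\subset D_f$ and $u$ on $S_u\subset D_u$, where $|S_f|+|S_u|\le k$.

Revealing both $f$ and $g$ on $S_u$ can only lower this variance. By independence, it then becomes
$$\rho^2\operatorname{Var}\big(f(x)\mid f|_{S_f\cup S_u}\big)+\operatorname{Var}\big(g(x)\mid g|_{S_u}\big).$$
The two variances are errors of $k$-point interpolations on the designs $D_f\cup D_u$ and $D_u$. Integrate over $x$, apply Theorem 1 to each, and use $2^{2/d}\to1$.

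For the upper bound, apply Theorem 2 with $\lfloor k/3\rfloor$ in place of $k$. This gives a design $D'$ of at most $\lfloor n_f/2\rfloor$ points with a rule $\tilde f$, and a design $D_u$ of at most $\lfloor n_u/2\rfloor$ points with a rule $\tilde g$. Put $D_f=D'\cup D_u$, so that $|D_f|\le n_f$.

Each value of $g=u-\rho f$ on $D_u$ takes two observations. So $\tilde u=\rho\tilde f+\tilde g$ reads at most $k$ observations. By independence, its error is the error of $\tilde g$ plus $\rho^2$ times the error of $\tilde f$. The result follows from Lemma 1 and $3^{2/d}\to1$. ∎
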